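# Solving Convex Arithmetic Constraints: Conditional Lower Bounds beyond the Linear Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conjunctions of linear equalities, inequalities, and disequalities can be decided with a number of field operations and comparisons that is polynomial in the number of variables and constraints, whatever the coefficients. We show that adding a convex semialgebraic relation preserves this property exactly when the relation is semilinear, provided that the Shub–Smale hypothesis on factorials holds. That hypothesis follows from the hardness, for circuits, of factoring unbalanced RSA moduli. Under it, second-order cone feasibility and semidefinite feasibility are not decidable in polynomial time in the Blum–Shub–Smale model. Under the τ-conjecture, both need $2^{\Omega(n)}$ operations on instances with $O(n)$ variables and constraints. We also obtain a superpolynomial bound for these two problems against constant-free algorithms that may extract roots of univariate polynomials. This bound assumes the generalized Riemann hypothesis and a strong pseudorandomness hypothesis for quadratic systems over large prime fields. None of our bounds excludes algorithms whose operation count grows with the bit length of the coefficients.

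## 1 Introduction

Decision procedures for arithmetic are used throughout verification and program analysis, and the most successful ones stop at linear constraints. The solver of Rueß and Shankar [17] is representative. It accepts linear equalities, inequalities, and disequalities, finds the equalities they imply, and passes these to other solvers. It touches the coefficients only through field operations and comparisons. Smale's ninth problem [20] asked whether polynomially many such operations suffice for linear inequalities. OpenAI answered it affirmatively in 2026, and the operation count has since been improved [21].

It is convexity that lets such a solver treat disequalities one at a time and communicate through equalities. Many nonlinear convex constraints can also be solved approximately by the same interior-point methods as linear ones. It is therefore natural to ask which convex constraints can be added to linear arithmetic at polynomial cost. The best known case is semidefinite feasibility. Its membership in $\mathrm P_{\mathbb R}$, the polynomial-time class of the Blum–Shub–Smale (BSS) model [4], has been open since the work of Ramana [16] and of Porkolab and Khachiyan [15]. We give the following conditional answers, under hypotheses stated in Section 2.

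1. Under the factorial hypothesis of Shub and Smale, linear arithmetic extended by finitely many convex semialgebraic relations is in $\mathrm P_{\mathbb R}$ if and only if all the relations are semilinear (Theorems 1 and 2). In particular, the analogue of Smale's ninth problem for second-order cone and semidefinite programming has a negative answer.
2. Under the τ-conjecture, the single relation $t^2\le v$ already forces exponentially many operations (Theorem 3).
3. Under the generalized Riemann hypothesis (GRH) and a hypothesis on random quadratic systems, convex quadratic inequalities remain hard for constant-free algorithms that can compute square roots, eigenvalues, and all other real roots of univariate polynomials (Theorem 4).

Some hypothesis is to be expected, since an unconditional superpolynomial bound would prove $\mathrm P_{\mathbb R}\ne\mathrm{NP}_{\mathbb R}$.

**Related Work** Ramana [16] placed semidefinite feasibility in $\mathrm{NP}_{\mathbb R}\cap\mathrm{coNP}_{\mathbb R}$, so $\mathrm{NP}_{\mathbb R}$-completeness is unlikely to explain its difficulty. Porkolab and Khachiyan [15] solve it in polynomial time when the number of variables or the matrix order is fixed. For rational data it lies in the counting hierarchy [13], and Tarasov and Vyalyi [22] show that it is as hard as comparing numbers given by arithmetic circuits. That comparison is easy when arithmetic has unit cost. So is the comparison of sums of square roots of integers, with an operation count that depends on their bit length [1, 23]. Optimal values of convex programs can have exponential algebraic degree [14] and need not be expressible by radicals [2]. These facts do not rule out a short decision procedure, since $n$ multiplications already reach degree $2^n$.

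Jonsson and Bäckström [9] solve Horn combinations of linear inequalities and disequalities by repeated linear programming, and our upper bound uses their method. Bodirsky, Jonsson, and von Oertzen [5] classify the semilinear extensions of linear programming in the Turing model. They also prove NP-hardness for semialgebraic extensions that are not essentially convex, and leave the convex nonlinear case open.

That a decision procedure must test a multiple of the equation of an irreducible boundary is a classical observation [4, 8]. Shub and Smale [19] used such a forced test to derive $\mathrm P_{\mathbb C}\ne\mathrm{NP}_{\mathbb C}$ from each of their two hypotheses. Their hard problem becomes easy when order comparisons are allowed. The connection with factoring is due to Lipton [12]; see also Cheng [7]. The averaging over primes in Section 7 follows Weinberger [24] and Koiran [11].

Our contribution is to make the Shub–Smale argument work in the presence of order and convexity. A curved constraint produces an irreducible boundary with exponentially many conjugate branches. Only one branch matters for satisfiability, but the forced test vanishes on all of them. Modulo a prime, the branches can no longer be told apart by their order, and the test becomes a tool for factoring. We know of no earlier superpolynomial lower bound, even a conditional one, for semidefinite feasibility in the BSS model.

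## 2 Preliminaries

A relation $R\subseteq\mathbb R^m$ is *semialgebraic* if it is defined by a Boolean combination of polynomial inequalities with real coefficients. It is *semilinear* if linear inequalities suffice. We call $R$ *curved* if it is convex and semialgebraic and its closure is not a polyhedron. We use the standard fact that a convex finite union of polyhedra is a polyhedron.

Let $\Gamma$ be a finite set of relations. An instance of $\mathrm{Sat}(\Gamma)$ is a conjunction of atoms $R(x_1,\dots,x_m)$ with $R\in\Gamma$ and literals $a\ge0$, $a=0$, $a\ne0$, where $a$ is a linear expression with real coefficients. The question is whether it has a real solution. Its *size* is the total number of variables, atoms, and literals. Its *shape* is what remains when the coefficients are erased.

*Example 1.* The relation $\mathit{Par}=\{(t,v)\mid t^2\le v\}$ is curved. It is equivalent to $\|(2t,v-1)\|\le v+1$ and to $\left(\begin{smallmatrix}1&t\\t&v\end{smallmatrix}\right)\succeq0$. Instances of $\mathrm{Sat}(\mathit{Par})$ without disequalities are therefore second-order cone programs and semidefinite programs. Our hard instances contain no disequalities, so the lower bounds apply to both classes.

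A *computation tree* is a finite tree that operates on real inputs and constants. An inner node either applies one of $+,-,\times,/$ to earlier values or branches three ways on the sign of an earlier value. A leaf accepts or rejects. Every division is preceded by a test of the divisor whose zero branch avoids the division.

A *solver* is a family of trees, one for each shape, that gives the right answer whenever the coefficients are rational. All its trees take their constants from one finite set of reals. The solver is *polynomial* if the depth is bounded by a polynomial in the size. A polynomial-time BSS machine unfolds into a polynomial solver. Solvers are more general, since they need not be uniform or correct on irrational inputs.

For an integer or integer polynomial $f$, let $\tau(f)$ be the least number of additions, subtractions, and multiplications that produce $f$ from $1$ and the variables. We use three hypotheses. The first two are from [19], and the second is Smale's fourth problem [20].

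- **Factorial hypothesis.** There is no sequence of nonzero integers $M_k$ with $k!\mid M_k$ and $\tau(M_k)\le(\log k)^{O(1)}$.
- **τ-conjecture.** A nonzero $f\in\mathbb Z[t]$ has at most $(1+\tau(f))^{O(1)}$ integer roots.
- **Quadratic hypothesis.** Consider systems of $n+1$ polynomials of degree at most two in $n$ variables over $\mathbb F_p$. In a *random* system, all coefficients are uniform. In a *planted* system, the constant terms are instead chosen to make all the polynomials vanish at a uniform point. The hypothesis is that, for some $\varepsilon>0$, there are no primes $p_n\le2^{n^{O(1)}}$ and randomized Boolean circuits of size $n^{O(1)}$ that distinguish the two distributions with advantage $p_n^{-\varepsilon}$ for all large $n$.

The pseudorandomness of quadratic maps is a familiar assumption in cryptography [3]. For large primes, the quadratic hypothesis demands a much smaller advantage than is usual, and it is less studied than the other two. It is used only in Section 7. The factorial hypothesis is supported by the following known argument [7, 12], which concerns unbalanced RSA moduli [18].

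**Proposition 1.** *If the factorial hypothesis fails, then for some constant $c$ there are circuits of size $n^{O(1)}$ that, for large $n$, factor $pq$ for every $n$-bit prime $p$ and all but a $2^{-n}$ fraction of the $n^c$-bit primes $q$.*

*Proof.* Let $M$ be a nonzero multiple of $(2^n)!$ with $\tau(M)\le s$, where $n\le s\le n^{O(1)}$. Since $|M|\le2^{2^s}$, it has at most $2^s$ prime factors. If $n^c\ge3s$, these form at most a $2^{-n}$ fraction of the $n^c$-bit primes. For any other $q$, running the program for $M$ modulo $pq$ gives $\gcd(M,pq)=p$. ■

## 3 Processing Semilinear Constraints

We first describe the extensions that equality propagation can handle. A *Horn clause* has the form $a_1=0\wedge\dots\wedge a_r=0\Rightarrow a\ge0$, where $r\ge0$ and all expressions are linear. Each linear literal is a conjunction of Horn clauses. For example, $a\ne0$ is the clause $a=0\Rightarrow-1\ge0$.

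**Proposition 2.** *Let $R$ be convex and semialgebraic. If $R$ is semilinear, then it is defined by finitely many Horn clauses. Otherwise $R\cap A$ is curved for some affine subspace $A$.*

*Proof.* A relation defined by Horn clauses is semilinear, and a semilinear relation has no curved section. It thus suffices to show that $R$ has a Horn definition or a curved section. We use induction on the dimension. The claim is clear if $R$ is empty or curved.

Otherwise the closure $C$ of $R$ is a polyhedron, and $R$ contains its relative interior. A point $x$ then lies in $R$ exactly when $x\in C$ and, for the affine hull $A$ of each proper face of $C$, we have $x\in A\Rightarrow x\in R\cap A$. Each $R\cap A$ has smaller dimension than $R$. If one of them has a curved section, so does $R$. If all have Horn definitions, we add the equations of $A$ to the antecedents of the clauses for $R\cap A$. Together with the inequalities of $C$, the resulting clauses define $R$. ■

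We use the fact that a linear program with arbitrary real coefficients can be solved deterministically with polynomially many field operations and comparisons [21].

**Proposition 3.** *If every relation in $\Gamma$ is convex and semilinear, then $\mathrm{Sat}(\Gamma)\in\mathrm P_{\mathbb R}$.*

*Proof.* Translate the instance into Horn clauses, and maintain a set $Q$ of inequalities that is initially empty. If $Q$ is unsatisfiable, reject. If $Q$ implies all antecedents of some clause, remove the clause and add its conclusion to $Q$. These steps preserve the solutions of the whole system. Each needs polynomially many linear programs, and each clause is removed at most once.

When neither step applies, every remaining clause has an antecedent that $Q$ does not imply. A nonempty convex set cannot be covered by finitely many hyperplanes none of which contains it. Some solution of $Q$ therefore falsifies an antecedent of every remaining clause, and we accept. ■

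## 4 Encoding Sums of Algebraic Functions

An *irrational branch* is a triple $(P,U,\varphi)$ with the following properties.

- $P\in\mathbb R[v,t]$ is irreducible and has degree $d\ge2$ in $t$, where $v$ is a tuple of $j$ variables.
- $U\subseteq\mathbb R^j$ is nonempty and open.
- $\varphi:U\to\mathbb R$ is continuous, and $P(v,\varphi(v))=0$ on $U$.

The $n$th *threshold problem* of the branch has inputs $v_1,\dots,v_n\in U$, positive numbers $c_1,\dots,c_n$, and a number $b$. Put

$$\psi(v,c)=c_1\varphi(v_1)+\dots+c_n\varphi(v_n).$$

A tree solves the problem if it accepts all rational inputs with $b<\psi(v,c)$ and rejects all rational inputs with $b>\psi(v,c)$.

*Example 2.* The triple $(t^2-v,(0,\infty),\sqrt v)$ is an irrational branch. Its threshold problem is decided by the constraints $t_i^2\le v_i$ and $\sum_ic_it_i\ge b$. These form an instance of $\mathrm{Sat}(\mathit{Par})$ of size $O(n)$.

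Every curved relation behaves in the same way.

**Proposition 4.** *For each curved $R$ there is an irrational branch such that a polynomial solver for $\mathrm{Sat}(R)$ yields trees of depth $n^{O(1)}$ for its threshold problems, with constants from one finite set.*

*Proof.* Choose a coordinate projection $\pi$ that maps the affine hull of $R$ bijectively onto some $\mathbb R^j$. The closure $C$ of $\pi(R)$ has nonempty interior and is not a polyhedron. Its boundary $\partial C$ is covered by the zero sets of finitely many irreducible polynomials $q_1,\dots,q_s$. Choose a rational interior point $o$ of $C$ at which none of them vanishes, and define

$$\varphi(v)=\sup\{t\mid o+tv\in\pi(R)\}.$$

This is the reciprocal of the gauge function of $C-o$. It is therefore finite on an open set $\Omega$ and continuous there, and the points $o+\varphi(v)v$ with $v\in\Omega$ make up $\partial C$. The sets $\Omega_l=\{v\in\Omega\mid q_l(o+\varphi(v)v)=0\}$ are closed in $\Omega$ and cover it.

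Suppose that $\Omega_l$ has empty interior for every nonlinear $q_l$. The remaining sets then have a closed and dense union, so finitely many hyperplanes cover $\partial C$. Each open cell of their arrangement lies inside or outside $C$. Hence $C$ is a finite union of polyhedra, and so a polyhedron, which is a contradiction.

Thus for some $q=q_l$ of degree $d\ge2$, the set $\Omega_l$ contains a nonempty open set $U$. Let $P(v,t)=q(o+tv)$, which has degree $d$ in $t$. The automorphism $v\mapsto v/t$ of $\mathbb R[v,t,1/t]$ takes $P$ to the irreducible polynomial $q(o+v)$. Also, $t$ does not divide $P$, since $q(o)\ne0$. Hence $P$ is irreducible, and $(P,U,\varphi)$ is an irrational branch.

Given an input of its threshold problem, take the constraints

$$R(x_i),\qquad \pi(x_i)=o+t_iv_i\quad(1\le i\le n),\qquad \sum_ic_it_i\ge b$$

in tuples of variables $x_i$ and variables $t_i$. This instance has size $O(n)$, and it is rational when the input is. It is satisfiable if $b<\psi(v,c)$ and unsatisfiable if $b>\psi(v,c)$. ■

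## 5 Detecting the Boundary

Fix an irrational branch and a finite set of constants. In this section and the next, implied constants may depend on these choices.

Let $K\subseteq\mathbb R$ be the field generated by the constants and the coefficients of $P$. By the primitive element theorem, $K$ is the fraction field of a ring

$$\Lambda=\mathbb Z[\theta][\alpha]\cong\mathbb Z[\theta][Y]/(\mu).$$

Here $\theta$ is a finite tuple of algebraically independent reals, and $\mu$ is monic in $Y$, say of degree $e$. After scaling, $P$ has coefficients in $\Lambda$. Let $\ell(v)$ be its leading coefficient in $t$.

**Lemma 1.** *Suppose that a tree of depth $T$ solves the $n$th threshold problem. Then there is a nonzero $G\in\Lambda[v_1,\dots,v_n,c,b]$, computable from $1,\theta,\alpha$ and its variables by $O(T)$ ring operations, with the following property. Let $\Lambda\to F$ be any homomorphism into a field. If $v_i\in F^j$ and $t_i,c_i\in F$ satisfy $\ell(v_i)\ne0$ and $P(v_i,t_i)=0$ for all $i$, then*

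$$G\Bigl(v,c,\sum_ic_it_i\Bigr)=0.$$

*Proof.* Represent each value in the tree by a numerator and a denominator over $\Lambda$, using the usual rules for fractions without cancellation. This costs $O(1)$ ring operations per node. Call a path *generic* if it takes the zero branch at exactly those tests whose numerator is the zero polynomial. Let $\mathcal G$ be the finite set of nonzero numerators tested on generic paths. The denominators on these paths are products of nonzero constants and members of $\mathcal G$. An input at which no member of $\mathcal G$ vanishes thus follows a generic path, and all nearby inputs follow the same path.

Every neighborhood of a point $(v,c,\psi(v,c))$ contains rational inputs that must be accepted and rational inputs that must be rejected. Some member of $\mathcal G$ therefore vanishes at that point. So finitely many closed sets $\{(v,c)\mid G(v,c,\psi(v,c))=0\}$ cover $U^n\times(0,\infty)^n$. One of them contains a product $U_1\times\dots\times U_n\times V$ of nonempty open sets. Fix the corresponding $G$.

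Pseudo-division in $\Lambda[v,c,t]$ gives an exponent $E$ and an identity

$$\prod_i\ell(v_i)^E\cdot G\Bigl(v,c,\sum_ic_it_i\Bigr)=\sum_iA_i\,P(v_i,t_i)+r, \tag{1}$$

where $r$ has degree less than $d$ in each $t_i$. The polynomial $r$ vanishes whenever $v_i\in U_i$, $t_i=\varphi(v_i)$, and $c\in V$.

Consider a real polynomial $r'(v_1,t_1)$ of degree less than $d$ in $t_1$ that vanishes on the graph of $\varphi$ over $U_1$. If $r'$ were nonzero, it would be coprime to $P$ in $\mathbb R(v_1)[t_1]$. The ideal $(r',P)$ would then contain a nonzero polynomial in $v_1$ alone, and this polynomial would vanish on the open set $U_1$. So $r'=0$.

Applying this to the pairs $(v_1,t_1),\dots,(v_n,t_n)$ in turn shows that the coefficients of $r$, as polynomials in $c$, vanish on $V$. Hence $r=0$. The property follows by mapping (1) into $F$. ■

*Example 3.* For two square roots with $c_1=c_2=1$, a polynomial that vanishes on $b=\sqrt{v_1}+\sqrt{v_2}$ is a multiple of $(b^2-v_1-v_2)^2-4v_1v_2$. It vanishes at all four values $b=\pm\sqrt{v_1}\pm\sqrt{v_2}$, although three of them have no bearing on satisfiability.

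## 6 Factorial Generation

When the $2^n$ conjugate sums fill most of a finite field, the polynomial $G$ vanishes at most points over that field. We turn this into a statement about integers by taking norms. If a ring $B$ is free of finite rank over a subring $A$, the *norm* of $g\in B$ is the determinant of multiplication by $g$. It lies in $A\cap gB$, and it is nonzero if $B$ is a domain and $g\ne0$. Put $D=d!\,e!$.

**Lemma 2.** *Under the assumption of Lemma 1, there is a nonzero integer polynomial $N$ in $O(n)$ variables with $\tau(N)=O(T+n)$ and the following property. For a constant $c_0$ and every prime $p$ with $p>c_0n$ and $4p^D\le2^n$, the polynomial $N$ vanishes at a uniform point over $\mathbb F_p$ with probability at least $1/(4D)$.*

*Proof.* Introduce variables $\eta_l,\beta_l,\gamma_{il}$ for $0\le l<D$ and $1\le i\le n$. Let

$$h=Z^D+\sum_l\eta_lZ^l,\qquad A=\mathbb Z[\theta,\eta,v,\gamma,\beta],\qquad B=\Lambda[\eta,v,\gamma,\beta,Z]/(h).$$

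The ring $B$ is free of rank $eD$ over $A$. It is a domain, since eliminating $\eta_0$ makes it a polynomial ring over $\Lambda$. Substitute $c_i=\sum_l\gamma_{il}Z^l$ and $b=\sum_l\beta_lZ^l$ in $G$ to obtain $\hat G\in B$. Setting $\gamma_{il}=\beta_l=0$ for $l>0$ shows that $\hat G\ne0$. Let $N\in A$ be its norm. Since the rank is constant, $\tau(N)=O(T+n)$.

Now give the variables of $A$ uniform values in $\mathbb F_p$. We expose them in three independent groups.

First, $h$ is irreducible with probability at least $1/(2D)$. Assume that it is, and let $F=\mathbb F_p[Z]/(h)$, a field with $p^D$ elements.

Second, let $w\in\mathbb Z[\theta,v]$ be the norm of the product of $\ell$ and the discriminant of $P$ in $t$. This is a fixed nonzero polynomial. Let $c_0$ exceed four times its degree and the absolute values of its coefficients. By the Schwartz–Zippel lemma, all $n$ values $w(\theta,v_i)$ are nonzero with probability at least $3/4$. Assume that they are. The specialization of $\mu$ has a root in an extension of $\mathbb F_p$ of degree at most $e$. This root defines a homomorphism $\Lambda\to F$. Under it, $\ell(v_i)\ne0$, and $P(v_i,t)$ has $d$ distinct roots, all of which lie in $F$ by the choice of $D$. Fix two of them, $t_i^0\ne t_i^1$.

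Third, $c_1,\dots,c_n,b$ are independent and uniform in $F$. For $\sigma\in\{0,1\}^n$, consider the event $b=\sum_ic_it_i^{\sigma_i}$. Any two of these linear equations in $(c,b)$ are linearly independent. The events are thus pairwise independent, each with probability $p^{-D}$. The number of them that occur has mean $2^n/p^D\ge4$ and variance at most its mean. By Chebyshev's inequality, one occurs with probability at least $3/4$.

In that case Lemma 1 shows that the resulting homomorphism $B\to F$ sends $\hat G$ to zero, and hence also $N$. The total probability is at least $9/(32D)\ge1/(4D)$. ■

**Theorem 1.** *If $R$ is curved and $\mathrm{Sat}(R)$ has a polynomial solver, then the factorial hypothesis is false.*

*Proof.* Given $k$, let $n=\lceil D\log_2k\rceil+2$, so that $4p^D\le2^n$ for all $p\le k$. Proposition 4 gives a tree of depth $T=n^{O(1)}$ for the $n$th threshold problem. Let $N$ be as in Lemma 2. Its degree is at most $2^{\tau(N)}$.

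Evaluate $N$ at independent uniform integers from $\{1,\dots,2^S\}$, where $S$ is a sufficiently large constant multiple of $T+n$. The value is zero with probability at most $1/(16D)$. For a prime $p\le k$, the arguments modulo $p$ are within statistical distance $1/(16D)$ of uniform. So for each prime with $c_0n<p\le k$, the value is a nonzero multiple of $p$ with probability at least $1/(8D)$.

Take $8D(n+1)$ independent values. A given prime in this range divides none of the nonzero values with probability at most $\exp(-n-1)$. There are at most $2^n$ such primes, so some choice of the arguments covers all of them.

Fix that choice, and multiply the nonzero values together with $\lceil c_0n\rceil!$. The product is nonzero and divisible by every prime up to $k$. Squaring it $\lceil\log_2k\rceil$ times gives a nonzero multiple $M_k$ of $k!$. Each of the $O(n^2)$ arguments is built with $O(S)$ operations, so

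$$\tau(M_k)=O(n^2(T+n))=(\log k)^{O(1)}.\qquad■$$

**Theorem 2.** *Assume the factorial hypothesis, and let $\Gamma$ be a finite set of convex semialgebraic relations. Then $\mathrm{Sat}(\Gamma)\in\mathrm P_{\mathbb R}$ if and only if every relation in $\Gamma$ is semilinear. Moreover, second-order cone feasibility and semidefinite feasibility are not in $\mathrm P_{\mathbb R}$.*

*Proof.* Proposition 3 gives one direction. If $R\in\Gamma$ is not semilinear, some $R\cap A$ is curved by Proposition 2. An atom of $R\cap A$ is an atom of $R$ together with fixed linear equations. A polynomial-time machine for $\mathrm{Sat}(\Gamma)$ would thus give a polynomial solver for $\mathrm{Sat}(R\cap A)$, contrary to Theorem 1. The last claim follows from the proof of Theorem 1 and Example 1. ■

With Ramana's theorem, the factorial hypothesis therefore implies $\mathrm P_{\mathbb R}\ne\mathrm{NP}_{\mathbb R}\cap\mathrm{coNP}_{\mathbb R}$. For closed relations, little is lost by assuming convexity. A closed nonconvex relation meets some segment in just its two endpoints, and this makes satisfiability NP-hard [5].

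For the parabola, all the conjugate sums can be made integral. This gives an exponential bound from the second hypothesis.

**Theorem 3.** *Assume the τ-conjecture. Every solver for $\mathrm{Sat}(\mathit{Par})$, for second-order cone feasibility, or for semidefinite feasibility has depth $2^{\Omega(n)}$ on instances with $O(n)$ variables and $O(n)$ constraints of bounded dimension.*

*Proof.* Let $T$ be the depth on the instances of Example 2. Apply Lemma 1 with $P=t^2-v$ and $\ell=1$. Take the norm of $G$ down to $\mathbb Z[\theta,v,c,b]$ and substitute $v_i=u_i^2$. The result $N_0(\theta,u,c,b)$ is nonzero and has $\tau(N_0)=O(T+n)$. It vanishes at $b=\sum_i\pm c_iu_i$ for every choice of signs.

Multiply a nonzero coefficient of $N_0$, viewed as a polynomial in $b$, by all pairwise differences of these $2^n$ sums. The product is a nonzero polynomial of degree $2^{O(T+n)}$. It is therefore nonzero at some integer point $(\theta,u,c)$ whose coordinates have $O(T+n)$ bits. At this point, $N_0$ becomes a nonzero $f\in\mathbb Z[b]$ with at least $2^n$ integer roots and $\tau(f)=O(n(T+n))$. The τ-conjecture gives $T=2^{\Omega(n)}$. ■

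## 7 Adding Root Extraction

The instances of Example 2 are trivial for an algorithm that can take square roots. We now give evidence that such operations do not remove the difficulty in general.

A *root tree* is a computation tree with constants $0$ and $1$ and one more kind of node. Given earlier values $a_0,\dots,a_{d-1}$, this node returns the $i$th smallest distinct real root of $Y^d+a_{d-1}Y^{d-1}+\dots+a_0$, where $d$ and $i$ are part of the node. The computation rejects if there is no such root. The node contributes $d$ to the depth.

The input of the $n$th *convex quadratic problem* is the vector $z$ of coefficients of $n+1$ convex polynomials $q_0,\dots,q_n$ of degree at most two in $n$ variables. The question is whether $q_0\le0,\dots,q_n\le0$ is satisfiable. Completing squares reduces it to $\mathrm{Sat}(\mathit{Par})$ without disequalities, with polynomially many field operations and comparisons.

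We normalize root trees at a polynomial cost in depth. Using Euclid's algorithm, we apply root nodes only to squarefree polynomials. Keeping numerators and denominators apart, and scaling roots to keep their polynomials monic, removes all divisions. We also compute the discriminant before each root node. Below, $T$ bounds both the normalized depth and the number of inputs, and the tree is correct on rational inputs.

**The forced test.** Let $y$ consist of a point $x$ and the nonconstant coefficients of the system. Let $\sigma(y)$ be the system whose constant terms make every $q_i$ vanish at $x$. The map $\sigma$ is polynomial with integer coefficients. Over $\mathbb F_p$, it takes the uniform distribution to the planted one.

Consider inputs $z$ near the system

$$q_0=\|x\|^2-\sum_ix_i,\qquad q_i=\|x\|^2+x_i\quad(1\le i\le n).$$

Their polynomials are convex. By the implicit function theorem, $q_1,\dots,q_n$ have a unique common zero $x(z)$ near the origin. At this point, $\nabla q_0+\sum_i\lambda_i\nabla q_i=0$ for some $\lambda_i$ near $1$. So $x(z)$ minimizes the convex function $q_0+\sum_i\lambda_iq_i$, and the system is satisfiable exactly when $q_0(x(z))\le0$.

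Choose a real $y^*$ with algebraically independent coordinates such that its point $x$ is near the origin and $z^*=\sigma(y^*)$ is near the displayed system. Then $q_0(x(z^*))=0$. Varying the constant term of $q_0$ shows that every neighborhood of $z^*$ contains open sets of satisfiable and of unsatisfiable inputs.

Follow the path of $z^*$. All its values are germs of analytic functions at $z^*$, because all its root nodes have squarefree polynomials. If each tested germ were either nonzero at $z^*$ or identically zero, a whole neighborhood would follow this path. Hence some tested germ $g$ vanishes at $z^*$ without vanishing identically.

**Runs.** Suppose that $k$ root nodes precede $g$, with monic polynomials $P_1,\dots,P_k$ of degrees $d_1,\dots,d_k$. Define $E_0=\mathbb Z[z]$ and $E_i=E_{i-1}[Y_i]/(P_i)$. The ring $E_i$ is free over $\mathbb Z[z]$ of rank $d_1\cdots d_i\le2^T$, and the values on the path are elements of these rings.

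A *run* of $E_i$ at a point $z$ over a field $F$ is a homomorphism $\rho:E_i\to F$ that extends evaluation at $z$. It amounts to choosing a root at each of the first $i$ root nodes. Its multiplicity is the product of the multiplicities of the chosen roots. The characteristic polynomial $\chi_h\in\mathbb Z[z,t]$ of an element $h\in E_i$ specializes at each point to $\prod_\rho(t-\rho(h))$, taken over the runs over the algebraic closure, with multiplicity.

A *generic run* is a run at the indeterminate point $z$ over $\overline{\mathbb Q(z)}$. A *planted run* is a run at $\sigma(y)$ over $\overline{\mathbb Q(y)}$. The absolute Galois groups of $\mathbb Q(z)$ and $\mathbb Q(y)$ act on these two sets. The element $g$ may vanish on some generic runs, so its vanishing alone does not identify a planted system. We count orbits instead.

**Lemma 3.** *There are an index $j$ and elements $w,u\in E_j$, each a product of at most $T$ values on the path, with two properties. Every run of $E_j$ with $w\ne0$ has multiplicity one. The planted runs with $w\ne0$ and $u=0$ form more Galois orbits than the generic runs with $w\ne0$ and $u=0$.*

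*Proof.* Say that $h$ *drops* if fewer planted runs than generic runs satisfy $h\ne0$, counting multiplicities. Equivalently, $\chi_h(\sigma(y),t)$ is divisible by a higher power of $t$ than $\chi_h(z,t)$. It is never divisible only by a lower power. The notion does not depend on the ring $E_i$ in which $h$ is considered.

Let $u_i\in E_{i-1}$ be the discriminant of $P_i$, let $u_{k+1}=g$, and put $w_i=u_1\cdots u_i$. We claim that $w_{k+1}$ drops. Write its characteristic polynomial as $t^m\tilde\chi(z,t)$ with $\tilde\chi(z,0)\ne0$. The germ $W$ of $w_{k+1}$ is not identically zero, so $\tilde\chi(z,W(z))=0$ near $z^*$. Since $W(z^*)=0$, we get $\tilde\chi(z^*,0)=0$. The coordinates of $y^*$ are algebraically independent, so $\tilde\chi(\sigma(y),0)$ is the zero polynomial. This proves the claim.

The element $w_0=1$ does not drop. Let $j$ be least such that $w_{j+1}$ drops, and put $w=w_j$ and $u=u_{j+1}$. A run of $E_j$ with $w\ne0$ chooses only simple roots, which gives the first property.

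Generic runs take their values in the integral closure of $\mathbb Z[z]$ in $\overline{\mathbb Q(z)}$. Extend the substitution $z=\sigma(y)$ to a homomorphism from this closure into $\overline{\mathbb Q(y)}$. It specializes generic runs to planted runs. Choose an integer linear combination $s$ of $Y_1,\dots,Y_j$ that separates the planted runs. The product formula for $\chi_s$ shows that specialization maps the multiset of generic runs onto the multiset of planted runs. Since $w$ does not drop, it restricts to a bijection between the runs with $w\ne0$.

For an orbit $O$ of generic runs, the polynomial $\prod_{\rho\in O}(t-\rho(s))$ has coefficients that lie in $\mathbb Q(z)$ and are integral over $\mathbb Z[z]$. They therefore lie in $\mathbb Z[z]$, and their specializations lie in $\mathbb Z[y]$. Hence the image of $O$ is a union of orbits of planted runs.

The generic orbits with $w\ne0$ and $u=0$ thus have disjoint images, each a union of planted orbits with $w\ne0$ and $u=0$. Since $wu$ drops, some further run with $w\ne0$ acquires $u=0$ under specialization. It lies in an additional orbit. ■

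**Counting modulo primes.** The number of orbits is visible over finite fields. We use three published estimates.

1. For $\delta,N\ge2$, there are integer polynomials in the coefficients of an $N$-variate polynomial $f$ of degree at most $\delta$ that, over any field, all vanish exactly when $f$ has degree less than $\delta$ or is not absolutely irreducible. They have degree $\delta^{O(1)}$, and the absolute values of the coefficients of each sum to at most $2^{(\delta N)^{O(1)}}$ [10].
2. The number of zeros of an absolutely irreducible polynomial of degree $\delta$ in $N+1$ variables over $\mathbb F_p$ differs from $p^N$ by at most $\delta^2p^{N-1/2}+5\delta^{13/3}p^{N-1}$ [6].
3. Let $m\in\mathbb Z[t]$ be monic and irreducible, with degree $\delta$ and discriminant $\Delta$. Let $r_p(m)$ be its number of roots in $\mathbb F_p$. GRH for Dedekind zeta functions implies $\sum_{p\le X}(r_p(m)-1)=O(\sqrt X\log(|\Delta|X^\delta)+\delta\log|\Delta|)$ [11, 24].

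**Proposition 5.** *Assume GRH. Let $f\in\mathbb Z[z_1,\dots,z_N,t]$ be squarefree and monic in $t$, with $\nu$ irreducible factors over $\mathbb Q$. Let $B\ge2$ bound $N$, the degree of $f$, and the bit length of its coefficients. Choose a uniform prime $p\in(X,2X]$ and a uniform $z\in\mathbb F_p^N$. The expected number of roots of $f(z,t)$ in $\mathbb F_p$ is $\nu\pm B^{O(1)}X^{-1/2}\log^2X$.*

*Proof.* Factor $f=f_1\cdots f_s$ over $\overline{\mathbb Q}$, with each $f_i$ monic in $t$. By Gauss's lemma, the coefficients of the $f_i$ are algebraic integers. By multiplicativity of the Mahler measure, their absolute values are at most $2^{B^{O(1)}}$. Choose an integer point with coordinates in $[0,B^3]$ at which the $f_i$ take distinct values $\beta_i$. The Galois group permutes the $\beta_i$ as it permutes the $f_i$. So $f_i$ is defined over $\mathbb Q(\beta_i)$, and $m=\prod_i(t-\beta_i)$ is an integer polynomial with $\nu$ irreducible factors and coefficients of bit length $B^{O(1)}$.

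For each nonlinear $f_i$, the first estimate gives a nonzero algebraic integer in $\mathbb Q(\beta_i)$ that certifies absolute irreducibility. Its norm has bit length $B^{O(1)}$. Exclude the primes that divide one of these norms, the discriminant of $m$, or all coefficients of the discriminant of $f$ in $t$. There are only $B^{O(1)}$ of them.

Modulo a prime ideal above any other $p$, the $f_i$ remain absolutely irreducible and the $\beta_i$ remain distinct. Frobenius permutes both families alike, so exactly $r_p(m)$ factors are defined over $\mathbb F_p$. An $\mathbb F_p$-point of any other factor lies on two factors. Points on two factors lie above zeros of the discriminant of $f$, so there are at most $B^{O(1)}p^{N-1}$ of them. By the second estimate, the average number of roots for this prime is $r_p(m)\pm B^{O(1)}p^{-1/2}$. Now apply the third estimate to the irreducible factors of $m$, and divide by the number $\Theta(X/\log X)$ of primes in $(X,2X]$. ■

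**Theorem 4.** *Assume GRH and the quadratic hypothesis. Then the convex quadratic problems have no root trees of depth $n^{O(1)}$ that are correct on rational inputs. The same holds for second-order cone feasibility and semidefinite feasibility.*

*Proof.* Suppose that $T=n^{O(1)}$, and take $j,w,u$ from Lemma 3. Let $h$ be $w$ or $wu$, and let $\nu(h)$ be the number of orbits of generic runs of $E_j$ with $h\ne0$. Choose a uniform prime $p\in(X,2X]$ and a random system over $\mathbb F_p$. We claim that the expected number of $\mathbb F_p$-runs with $h\ne0$ is within $1/8$ of $\nu(h)$ whenever $X\ge2^{cT}$, for an absolute constant $c$.

Choose $s=h\cdot(\lambda_0+\sum_i\lambda_iY_i)$ so that it takes distinct nonzero values on the generic runs with $h\ne0$. This excludes $2^{O(T)}$ proper subspaces for $\lambda$, so integers $\lambda_i$ with $O(T)$ bits suffice. Write $\chi_s=t^mf$ with $m$ maximal. Then $f$ is monic in $t$, is squarefree, and has $\nu(h)$ irreducible factors. Also $t^m$ divides $\chi_h$, since $h$ and $s$ vanish on the same generic runs.

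On complex inputs of absolute value at most $r$, where $r\ge2$, every value on every run has absolute value at most $r^{2^T}$. Indeed, each arithmetic or root node at most squares a bound that is at least $2$. The coefficients of $\chi_s$ in $t$ are therefore bounded by $r^{2^{O(T)}}$ on these inputs. By Cauchy's estimates, Proposition 5 applies to $f$ with $B=2^{O(T)}$.

Outside $B^{O(1)}$ primes, and then outside a fraction $B^{O(1)}/p$ of the points, both $f(z,0)$ and the discriminant of $f(z,t)$ are nonzero modulo $p$. At such a point, the runs over $\overline{\mathbb F}_p$ with $s\ne0$ correspond bijectively to the roots of $f(z,t)$, and the correspondence commutes with Frobenius. These runs have $h\ne0$, and there are no others with $h\ne0$ because $t^m$ divides $\chi_h$. The number of $\mathbb F_p$-runs with $h\ne0$ thus equals the number of roots in $\mathbb F_p$. At the exceptional points, both numbers are at most $2^T$. The claim follows from Proposition 5.

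The same argument, with $\sigma(y)$ in place of $z$, proves the corresponding claim for planted systems and planted runs. Subtracting the counts for $wu$ from those for $w$ leaves the runs with $w\ne0$ and $u=0$. By Lemma 3, their expected number is larger by at least $1-4/8=1/2$ for planted systems than for random ones. Fix a prime $p\in(X,2X]$ for which this gap holds.

The distinguisher executes the path over $\mathbb F_p$, ignoring its tests, until $w$ and $u$ are available. At the $i$th root node, it lists the distinct roots in $\mathbb F_p$ and draws a uniform index from $\{1,\dots,d_i\}$. It continues with the root of that index, or rejects if there is none. It accepts if $w\ne0$ and $u=0$. Each $\mathbb F_p$-run is followed with probability $1/(d_1\cdots d_j)\ge2^{-T}$, so the advantage is at least $2^{-T-1}$.

Root finding over $\mathbb F_p$ takes randomized polynomial time. With its error reduced by repetition, we obtain a randomized circuit of size $(T\log p)^{O(1)}$ with advantage at least $2^{-T-2}$. Given $\varepsilon>0$, take $\log_2X=\lceil\max(cT,(T+2)/\varepsilon)\rceil$. Then $\log p=n^{O(1)}$ and the advantage is at least $p^{-\varepsilon}$. This contradicts the quadratic hypothesis. The last statement follows from the reduction to $\mathrm{Sat}(\mathit{Par})$ and Example 1. ■

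## 8 Conclusions

Under the factorial hypothesis, the convex semialgebraic relations that can be added to linear arithmetic with polynomially many field operations are exactly those that reduce to linear programming and equality propagation. Any other such relation forces a test that yields short programs for multiples of factorials, and these factor unbalanced RSA moduli. Under GRH and the quadratic hypothesis, root extraction does not make second-order cone or semidefinite feasibility polynomial either.

Our bounds concern operation counts that depend only on the number of variables and constraints. They say nothing against polynomial time in the Turing model, where the cost may grow with the length of the coefficients. It would be useful to know the least dependence on that length that an exact semidefinite solver can have. It also remains open whether Theorem 4 follows from a better studied hypothesis, and whether it extends to every curved relation.
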